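# Exact Continuous Approximations for Convex Constraint Selection: Sharp Counts of Exceptional Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing a convex function plus a multiple of the number of violated convex soft constraints $f_i(\mathbf x)\le\tau_i$, $i=1,\dots,m$, over a compact convex subset of $\mathbb R^n$. Ahn, Gangammanavar and Troxell proved that directional stationary solutions of the capped-$\ell_1$ approximation of small width $\varepsilon$ are local minimizers of this problem, provided the set is a box, the objective is differentiable and $f_i(\mathbf x)=|x_i|$. We remove these three restrictions at the unavoidable cost of excluding some thresholds, and we determine that cost exactly. On every line of thresholds $\boldsymbol\tau+s\mathbf 1$, recovery holds for all small $\varepsilon$ except at no more than $\sum_{j=1}^{n}\binom mj$ values of $s$. For a given $\varepsilon$, it holds outside at most $\sum_{j=1}^{n+1}\binom mj$ intervals, whose length is $(1+o(1))\varepsilon$ for fixed data. Both counts are attained for all $m$ and $n$. We also find the exact counts for solutions that discard at most $k$ constraints, and the optimal failure probability, to first order in $\varepsilon$, for independent random thresholds and strictly convex objectives.

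## 1 Introduction

The subject of this paper is the cardinality minimization problem (CMP)

$$\min_{\mathbf x\in\mathcal X}\ \Phi(\mathbf x):=f_0(\mathbf x)+\lambda\,\big|\{i\in[m]: f_i(\mathbf x)>\tau_i\}\big|. \tag{1}$$

Throughout, $m,n\ge1$, $\lambda>0$, the set $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex, and $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ are convex. The thresholds $\tau_i$ express preferences of the decision maker. The Direct-DC (difference-of-convex) approximation of Ahn, Gangammanavar and Troxell [1], with width $\varepsilon>0$, is

$$\min_{\mathbf x\in\mathcal X}\ F_\varepsilon(\mathbf x):=f_0(\mathbf x)+\lambda\sum_{i=1}^m\min\Big\{1,\frac{(f_i(\mathbf x)-\tau_i)_+}{\varepsilon}\Big\}. \tag{2}$$

A point $\mathbf x\in\mathcal X$ is *d-stationary* if $F_\varepsilon'(\mathbf x;\mathbf y-\mathbf x)\ge0$ for all $\mathbf y\in\mathcal X$. We call it *spurious* if it is d-stationary for (2) but is not a local minimizer of (1).

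Theorem 2.14 of [1] excludes spurious points for the *two-tailed* problem, in which $m=n$ and $f_i(\mathbf x)=|x_i|$. It assumes that $\mathcal X$ is a box containing $[-\boldsymbol\tau,\boldsymbol\tau]$, that $\|\nabla f_0\|_\infty\le\kappa$ on $\mathcal X$, and that $\lambda>\varepsilon\kappa$. Our aim is to extend this theorem to the general problem (1).

Related exactness results also rely on linear structure. Le Thi et al. [10] treat global minimizers of $\ell_0$ problems on polytopes. Bian and Chen [3] and Li, Bian and Toh [12] treat stationary points of sparse and group sparse problems on boxes. Li and Zhang [11] study global minimizers for the penalty $\|D\mathbf x\|_0$. Recently, Bian, Tao and Wu [4] obtained an equivalence at stationary points for this penalty when $D$ has full row rank and the loss is convex and Lipschitz. Yagishita and Gotoh [17] prove exactness of trimmed-$\ell_1$ penalties composed with affine maps. Stationarity for much more general discontinuous problems is developed in [6, 8].

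The idea of perturbing right-hand sides to gain regularity goes back to Spingarn and Rockafellar [16]. The work closest to ours in approach is that of Bolte, Hochart and Pauwels [5]. For differentiable definable constraints, they show that the Mangasarian–Fromovitz condition fails for only finitely many common shifts of the right-hand sides. For polynomials of degree at most $d$, their bound is $d(2d-1)^n(2d+1)^m$. We use the same shifts. However, (2) requires simultaneous control of many subsystems, including infeasible ones, and our counts involve no degree or smoothness.

### 1.1 Motivating applications

Neither application in [1] meets the hypotheses of its Theorem 2.14. In radiation therapy, the doses are linear images of the beamlet intensities, so they do not range over a box. In portfolio selection, the soft constraints are quadratic and the hard constraints include a budget equation. Both models belong to the class studied here.

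In this class, some thresholds have to be excluded. Take $\mathcal X=[-1,1]$, $f_0(x)=-x$, $f_1(x)=x^2$ and $\tau_1=0$. For every small $\varepsilon$, the point $x=\varepsilon/(2\lambda)$ satisfies $0<f_1(x)<\varepsilon$ and is spurious. The question is therefore how many thresholds can fail.

### 1.2 Contribution

We say that $\mathbf x$ *discards* constraint $i$ if $f_i(\mathbf x)>\tau_i+\varepsilon$. For integers $r\ge1$ and $0\le k\le m$, put

$$H_r(m,k):=\begin{cases}\dbinom{r+k}{r}&\text{if } m\ge r+k,\\[3mm] \displaystyle\sum_{j=\max\{1,m-k\}}^{r}\binom mj&\text{if } m<r+k.\end{cases}\tag{3}$$

In particular, $H_r(m,m)=\sum_{j=1}^r\binom mj$. We prove the following results.

1. *Recovery for general convex data.* Let the thresholds be $\boldsymbol\tau+s\mathbf 1$, and consider points that discard at most $k$ constraints. For all but $H_n(m,k)$ shifts $s$ and all small $\varepsilon$, the d-stationary points of (2) are exactly the local minimizers of (1) with no violation in $(0,\varepsilon]$. For a given $\varepsilon$, this holds outside $H_{n+1}(m,k)$ explicit short intervals (Theorem 2.6). The criterion behind this result also yields [1, Theorem 2.14].

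2. *Optimality of the counts.* Both numbers are attained for every $m$, $n$ and $k$ (Theorem 3.2). Even in the two-tailed problem, an arbitrarily small deformation of the box can create $2^m-1$ intervals of failure (Proposition 3.3).

3. *Independent thresholds.* Suppose that $f_0$ is strictly convex and the thresholds are independent with densities at most $\phi$. Then, for every $\lambda$ and $\varepsilon$, spurious points exist with probability at most $m2^{m-1}\phi\varepsilon$ (Theorem 2.9). The constant is optimal for $n=m$.

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$ and $\rho=\lambda/\varepsilon$. The vector of ones is $\mathbf 1$, the Euclidean norm is $\|\cdot\|$, and its closed unit ball is $\mathbb B$. The residual of constraint $i$ at the thresholds under consideration is $c_i$. Thus $c_i=f_i-\tau_i$, or $c_i=f_i-\tau_i-s$ after a shift. For $S\subseteq[m]$, let

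$$\mathcal C_S=\{\mathbf x\in\mathcal X: c_i(\mathbf x)\le0\ \ \forall i\in S\},\qquad P_S=f_0+\rho\sum_{i\in S}(c_i)_+ .$$

Finally, $S_\varepsilon(\mathbf x)=\{i:c_i(\mathbf x)\le\varepsilon\}$ and $\Delta=\max_{\mathcal X}f_0-\min_{\mathcal X}f_0$. We use convex subdifferential calculus and the theorems of Helly and Carathéodory as in [15].

### 1.4 Organization

The recovery results are proved in §2. Instances attaining the bounds are constructed in §3, and §4 concludes.

## 2 Exact Continuous Approximations

We first reduce recovery to a property of subsystems of the soft constraints. We then count the shifts at which this property can fail.

### 2.1 Direct-DC approach

**Definition 2.1.** Problem (2) is *$k$-exact* if the following are equivalent for every $\mathbf x\in\mathcal X$ that discards at most $k$ constraints:

- (a) $\mathbf x$ is d-stationary for (2);
- (b) $\mathbf x$ is a local minimizer of (2);
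- (c) $\mathbf x$ is a local minimizer of (1), and $c_i(\mathbf x)\notin(0,\varepsilon]$ for all $i$.

Condition (c) is the analogue of the strong local minimality in [3, 4]. An $m$-exact approximation has no spurious points. It also has the same optimal value and global minimizers as (1), because $F_\varepsilon\le\Phi$, with equality at points satisfying (c).

The first lemma adapts [1, Lemma 2.13] and the observation on minima of convex functions in [17].

**Lemma 2.1.** *Let $\mathbf x\in\mathcal X$ and $T=\{i:c_i(\mathbf x)\le 0\}$.*

*(i) The point $\mathbf x$ is a local minimizer of (1) if and only if it minimizes $f_0$ over $\mathcal C_T$. In particular, for any $S$, every minimizer of $f_0$ over $\mathcal C_S$ is a local minimizer of (1).*

*(ii) If $\mathbf x$ is d-stationary for (2), then it minimizes $P_S$ over $\mathcal X$ for $S=S_\varepsilon(\mathbf x)$.*

*Proof.* (i) For $\mathbf y\in\mathcal X$ near $\mathbf x$, the constraints outside $T$ remain violated. If $\mathbf y\in\mathcal C_T$, then $\Phi(\mathbf y)-\Phi(\mathbf x)=f_0(\mathbf y)-f_0(\mathbf x)$. Otherwise, $\Phi(\mathbf y)-\Phi(\mathbf x)\ge f_0(\mathbf y)-f_0(\mathbf x)+\lambda>0$. Convexity gives the equivalence. For the last assertion, note that $\mathbf x\in\mathcal C_S$ implies $\mathcal C_T\subseteq\mathcal C_S$.

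(ii) The convex function $P_S+\lambda(m-|S|)$ majorizes $F_\varepsilon$ and agrees with it at $\mathbf x$. Hence $P_S'(\mathbf x;\mathbf y-\mathbf x)\ge F_\varepsilon'(\mathbf x;\mathbf y-\mathbf x)\ge0$ for all $\mathbf y\in\mathcal X$. □

**Definition 2.2.** A set $S\subseteq[m]$ is *resolved* if one of the following holds.

- (R1) No $\mathbf x\in\mathcal X$ satisfies $c_i(\mathbf x)\le\varepsilon$ for all $i\in S$.
- (R2) The set $\mathcal C_S$ is nonempty, and there is $L\in[0,\rho)$ such that
$$f_0(\mathbf x)+L\sum_{i\in S}(c_i(\mathbf x))_+\ \ge\ \min_{\mathcal C_S}f_0\qquad\forall\mathbf x\in\mathcal X .$$

The empty set satisfies (R2). Under (R2), we have $P_S\ge\min_{\mathcal C_S}f_0+(\rho-L)\sum_{i\in S}(c_i)_+$ on $\mathcal X$, and $P_S=f_0$ on $\mathcal C_S$. Therefore

$$\arg\min_{\mathcal X}P_S=\arg\min_{\mathcal C_S}f_0 .\tag{4}$$

**Proposition 2.2.** *If every $S$ with $|S|\ge m-k$ is resolved, then (2) is $k$-exact.*

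*Proof.* Let $\mathbf x$ discard at most $k$ constraints, and put $S=S_\varepsilon(\mathbf x)$. The point $\mathbf x$ shows that (R1) fails for $S$, so (4) holds.

Suppose (a) holds. By Lemma 2.1(ii) and (4), $\mathbf x$ lies in $\mathcal C_S$ and minimizes $f_0$ there. Lemma 2.1(i) gives (c).

Suppose (c) holds. Then $S$ is the set of constraints satisfied at $\mathbf x$. By Lemma 2.1(i) and (4), $\mathbf x$ minimizes $P_S$. No residual at $\mathbf x$ equals $\varepsilon$, so $F_\varepsilon=P_S+\lambda(m-|S|)$ near $\mathbf x$. This gives (b), which implies (a). □

Now fix $\boldsymbol\tau$ and consider the thresholds $\boldsymbol\tau+s\mathbf 1$, $s\in\mathbb R$. For nonempty $S$, define

$$t_S:=\min_{\mathbf x\in\mathcal X}\max_{i\in S}\,\big(f_i(\mathbf x)-\tau_i\big).$$

Then $\mathcal C_S\neq\emptyset$ exactly when $s\ge t_S$. For such $s$, let $v_S(s)=\min_{\mathcal C_S}f_0$. This function is nonincreasing. It is right-continuous at $t_S$, since minimizers for $s\downarrow t_S$ accumulate at points that are feasible for $s=t_S$. Consequently, the quantity

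$$\omega(\varepsilon):=\frac1\lambda\max_{S\ne\emptyset}\big[v_S(t_S)-v_S(t_S+\varepsilon\Delta/\lambda)\big]$$

satisfies

$$0\le\omega(\varepsilon)\le\Delta/\lambda,\qquad \lim_{\varepsilon\downarrow0}\omega(\varepsilon)=0.\tag{5}$$

The next proof uses the classical exact penalty argument based on a Slater point [18].

**Lemma 2.3.** *A nonempty set $S$ is resolved at every shift $s\notin[t_S-\varepsilon,\ t_S+\varepsilon\omega(\varepsilon)]$.*

*Proof.* If $s<t_S-\varepsilon$, then (R1) holds. Suppose that $\sigma:=s-t_S>\varepsilon\omega(\varepsilon)$, and put

$$L=\frac{v_S(t_S)-v_S(s)}{\sigma}.$$

If $\sigma>\varepsilon\Delta/\lambda$, then $L\le\Delta/\sigma<\rho$. Otherwise, $L\le\lambda\omega(\varepsilon)/\sigma<\rho$.

Let $\hat{\mathbf x}$ attain $v_S(t_S)$, so that $c_i(\hat{\mathbf x})\le-\sigma$ for $i\in S$. Take $\mathbf x\in\mathcal X\setminus\mathcal C_S$ and put $a=\max_{i\in S}c_i(\mathbf x)>0$. By convexity, $(\sigma\mathbf x+a\hat{\mathbf x})/(\sigma+a)\in\mathcal C_S$, and hence

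$$(\sigma+a)\,v_S(s)\le\sigma f_0(\mathbf x)+a\,v_S(t_S).$$

This reads $f_0(\mathbf x)+La\ge v_S(s)$. Since $a\le\sum_{i\in S}(c_i(\mathbf x))_+$, (R2) follows. □

Call a nonempty set $B\subseteq S$ a *witness* of $S$ if $t_B=t_S$. Every nonempty $S$ has a witness of size at most $n+1$. To see this, let $t$ be the largest $t_B$ over subsets of that size or less. Helly's theorem, applied to the sets $\{\mathbf x\in\mathcal X:f_i(\mathbf x)-\tau_i\le t\}$ for $i\in S$, gives $t_S\le t$.

Slater's condition fails for $S$ at $s=t_S$. The next lemma shows that this is harmless when a witness needs all $n+1$ elements. The argument parallels the proof of strong uniqueness in Chebyshev approximation [14].

**Lemma 2.4.** *If a nonempty set $S$ has no witness of size at most $n$, then $S$ is resolved at $s=t_S$ for all sufficiently small $\varepsilon$.*

*Proof.* Let $\bar{\mathbf x}$ attain $t_S$. The optimality condition provides a nonempty set $B\subseteq S$ with $c_i(\bar{\mathbf x})=0$ for $i\in B$, subgradients $\mathbf g_i\in\partial f_i(\bar{\mathbf x})$, weights $\mu_i>0$ with sum one, and a normal vector $\boldsymbol\nu$ to $\mathcal X$ at $\bar{\mathbf x}$, such that

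$$\sum_{i\in B}\mu_i\mathbf g_i+\boldsymbol\nu=\mathbf 0.\tag{6}$$

Any $B'\subseteq B$ with $-\boldsymbol\nu\in\operatorname{conv}\{\mathbf g_i:i\in B'\}$ is a witness, because $\max_{i\in B'}c_i(\mathbf x)\ge-\boldsymbol\nu^\top(\mathbf x-\bar{\mathbf x})\ge0$ on $\mathcal X$.

Suppose that some $\mathbf d\ne\mathbf 0$ satisfies $\boldsymbol\nu^\top\mathbf d\le0$ and $\mathbf g_i^\top\mathbf d\le0$ for all $i\in B$. By (6), every $\mathbf g_i$ then lies in the $(n-1)$-dimensional space $\mathbf d^\perp$. Carathéodory's theorem gives a set $B'$ as above with $|B'|\le n$, a contradiction.

By compactness of the unit sphere, there is therefore $\beta>0$ such that

$$\max\Big\{\boldsymbol\nu^\top\mathbf d,\ \max_{i\in B}\mathbf g_i^\top\mathbf d\Big\}\ge\beta\|\mathbf d\|\qquad\forall \mathbf d\in\mathbb R^n.$$

Take $\mathbf d=\mathbf x-\bar{\mathbf x}$ with $\mathbf x\in\mathcal X$. Since $\boldsymbol\nu^\top\mathbf d\le0$, we obtain $\sum_{i\in S}(c_i(\mathbf x))_+\ge\beta\|\mathbf x-\bar{\mathbf x}\|$. Thus $\mathcal C_S=\{\bar{\mathbf x}\}$, and the inequality in (R2) holds with $L=\|\mathbf g_0\|/\beta$ for any $\mathbf g_0\in\partial f_0(\bar{\mathbf x})$. For small $\varepsilon$, we have $L<\rho$. □

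It remains to count the values in

$$\mathcal T_{r,k}:=\{t_S:\ S\ne\emptyset,\ |S|\ge m-k,\ S\text{ has a witness of size at most }r\}.$$

Related counts, for bases of nondegenerate LP-type problems with few violated constraints, appear in [13]. We need no nondegeneracy, because we use the skew Bollobás inequality of Frankl [7] and Kalai [9]:

> If finite sets $A_1,\dots,A_N$ and $B_1,\dots,B_N$ satisfy $|A_j|\le k$, $|B_j|\le r$ and $A_j\cap B_j=\emptyset$ for all $j$, and $A_i\cap B_j\neq\emptyset$ for all $i<j$, then $N\le\binom{r+k}{r}$.

**Lemma 2.5.** *We have $|\mathcal T_{r,k}|\le H_r(m,k)$.*

*Proof.* Note that $t_B\le t_S$ whenever $\emptyset\ne B\subseteq S$.

Suppose first that $m<r+k$. A witness of size at most $r$ can be enlarged within $S$ to a witness whose size lies between $\max\{1,m-k\}$ and $r$. There are $H_r(m,k)$ subsets of $[m]$ of these sizes.

Now let $m\ge r+k$, and list the values as $t_{S_1}<\dots<t_{S_N}$. Put $A_j=[m]\setminus S_j$, and let $B_j$ be a witness of $S_j$ of size at most $r$. Then $A_j\cap B_j=\emptyset$. If $i<j$ and $A_i\cap B_j=\emptyset$, then $B_j\subseteq S_i$, so $t_{S_j}=t_{B_j}\le t_{S_i}$, which is false. The skew Bollobás inequality gives the bound. □

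These lemmas combine to give the main result.

**Theorem 2.6.** *Let $\mathcal X\subset\mathbb R^n$ be nonempty, compact and convex, let $f_0,\dots,f_m$ be convex, and let $0\le k\le m$. Fix $\boldsymbol\tau$ and consider the thresholds $\boldsymbol\tau+s\mathbf 1$.*

*(i) There is a set of at most $H_n(m,k)$ shifts, independent of $f_0$ and $\lambda$, such that at every other shift problem (2) is $k$-exact for all sufficiently small $\varepsilon$.*

*(ii) For every $\varepsilon>0$, problem (2) is $k$-exact at all shifts outside*

$$\bigcup_{t\in\mathcal T_{n+1,k}}[\,t-\varepsilon,\ t+\varepsilon\omega(\varepsilon)\,].$$

*This union consists of at most $H_{n+1}(m,k)$ intervals. Their common length is at most $(1+\Delta/\lambda)\varepsilon$, and equals $(1+o(1))\varepsilon$ as $\varepsilon\downarrow0$ with the data fixed.*

*In both cases, every $S$ with $|S|\ge m-k$ is resolved.*

*Proof.* For (i), let $s\notin\mathcal T_{n,k}$, and let $S\neq\emptyset$ satisfy $|S|\ge m-k$. If $s\ne t_S$, then Lemma 2.3 and (5) show that $S$ is resolved for small $\varepsilon$. If $s=t_S$, then $S$ has no witness of size at most $n$, and Lemma 2.4 applies. There are finitely many sets $S$, so one bound on $\varepsilon$ serves all of them.

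For (ii), every nonempty $S$ with $|S|\ge m-k$ has $t_S\in\mathcal T_{n+1,k}$. It is therefore resolved by Lemma 2.3.

Proposition 2.2, Lemma 2.5 and (5) complete the proof. □

In particular, for every $\boldsymbol\tau$, every sufficiently small positive shift makes (2) $m$-exact for all small $\varepsilon$. Part (ii) also gives a rule for choosing $\varepsilon$. If $s$ is uniform on $[0,\delta]$, then $k$-exactness fails with probability at most

$$H_{n+1}(m,k)\Big(1+\frac\Delta\lambda\Big)\frac\varepsilon\delta .$$

No Lipschitz constant or error-bound constant enters this estimate.

Remark 2.1 of [1] points out the cost of computing d-stationary solutions. At the shifts covered by Theorem 2.6, the multi-stage convex relaxation scheme of [19] suffices.

**Corollary 2.7.** *Suppose that every $S$ with $|S|\ge m-k$ is resolved, and that $\mathbf x^0\in\mathcal X$ discards at most $k$ constraints. Set $S_j=S_\varepsilon(\mathbf x^j)$, choose $\mathbf x^{j+1}\in\arg\min_{\mathcal X}P_{S_j}$, and stop when $S_{j+1}=S_j$. After at most $k+1$ convex programs, this returns a d-stationary solution of (2) that is a local minimizer of (1).*

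*Proof.* Inductively, $|S_j|\ge m-k$, and $\mathbf x^j$ shows that (R1) fails for $S_j$. By (4), $\mathbf x^{j+1}$ minimizes $f_0$ over $\mathcal C_{S_j}$, so $S_j\subseteq S_{j+1}$. At most $k$ of these inclusions are strict. When equality occurs, $\mathbf x^{j+1}$ satisfies (c), and hence (a) by Proposition 2.2. □

#### 2.1.1 The special case of two-tailed constraints

On a box containing $[-\boldsymbol\tau,\boldsymbol\tau]$, condition (R2) can be checked directly. The following statement contains [1, Theorem 2.14].

**Corollary 2.8.** *Let $m=n$, $f_i(\mathbf x)=|x_i|$ and $\boldsymbol\tau\ge\mathbf 0$. Suppose that projecting any coordinate $x_i$ onto $[-\tau_i,\tau_i]$ maps $\mathcal X$ into itself, and that $f_0$ is $\kappa$-Lipschitz on $\mathcal X$ in the $\ell_1$-norm. If $\lambda>\varepsilon\kappa$, then (2) is $m$-exact.*

*Proof.* Projecting the coordinates in $S$ moves $\mathbf x\in\mathcal X$ to a point of $\mathcal C_S$ at $\ell_1$-distance $\sum_{i\in S}(c_i(\mathbf x))_+$. Hence every $S$ satisfies (R2) with $L=\kappa$, and Proposition 2.2 applies. □

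#### 2.1.2 The special case of independent thresholds

When the thresholds vary independently and $f_0$ is strictly convex, even the dependence on $\Delta/\lambda$ disappears. The proof conditions on all thresholds but one, a standard device in smoothed analysis [2].

**Theorem 2.9.** *Let $f_0$ be strictly convex, and let $\tau_1,\dots,\tau_m$ be independent with densities bounded by $\phi$. For all $\lambda,\varepsilon>0$, problem (2) has no spurious point outside an event of probability at most $m2^{m-1}\phi\varepsilon$.*

*Proof.* For $i\in S\subseteq[m]$, let $\mathbf x^{S,i}$ be the unique minimizer over $\mathcal X$ of

$$f_0+\rho f_i+\rho\sum_{j\in S\setminus\{i\}}(f_j-\tau_j)_+ .\tag{7}$$

It is a continuous function of $(\tau_j)_{j\ne i}$ alone. Hence the event $0<f_i(\mathbf x^{S,i})-\tau_i\le\varepsilon$ has probability at most $\phi\varepsilon$. There are $m2^{m-1}$ such events.

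Let $\mathbf x$ be spurious and put $S=S_\varepsilon(\mathbf x)$. By Lemma 2.1, $\mathbf x$ minimizes $P_S$ and does not belong to $\mathcal C_S$. Thus $0<c_i(\mathbf x)\le\varepsilon$ for some $i\in S$. Near $\mathbf x$, the function $P_S$ differs from (7) by a constant. Convexity gives $\mathbf x=\mathbf x^{S,i}$, so one of the events occurs. □

### 2.2 MPCC-DC approach

The other approximation in [1] penalizes complementarity constraints. Applied to the scaled residuals $c_i/\varepsilon$, with a parameter $\gamma>\lambda$, it reads

$$\begin{aligned}\min_{\mathbf x\in\mathcal X,\ \boldsymbol\xi,\ \boldsymbol\eta}\quad& f_0(\mathbf x)+\lambda\sum_{i=1}^m(1-\xi_i)+\gamma\sum_{i=1}^m\min\{\eta_i,\xi_i\}\\ \text{subject to}\quad&\eta_i\ge (c_i(\mathbf x))_+/\varepsilon,\quad 0\le\xi_i\le1\qquad\forall i\in[m].\end{aligned}\tag{8}$$

The recovery statement in [1, Theorem 2.6] imposes a condition on the computed solution. For (8), at the shifts covered by our Theorem 2.6 with $k=m$, no such condition is needed.

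**Corollary 2.10.** *Suppose that every $S\subseteq[m]$ is resolved. If $(\bar{\mathbf x},\bar{\boldsymbol\xi},\bar{\boldsymbol\eta})$ is d-stationary for (8), then $\bar\eta_i\bar\xi_i=0$ for all $i$, and $\bar{\mathbf x}$ is a local minimizer of (1).*

*Proof.* Let $S=\{i:\bar\eta_i\le\bar\xi_i\}$. Replace $\min\{\eta_i,\xi_i\}$ by $\eta_i$ for $i\in S$, and by $\xi_i$ otherwise. This gives a convex majorant that is tight at the given point, so the point minimizes it over the feasible set.

It follows that $\bar\xi_i=0$ for $i\notin S$, that $\bar\eta_i=(c_i(\bar{\mathbf x}))_+/\varepsilon$ for $i\in S$, and that $\bar{\mathbf x}$ minimizes $f_0+(\gamma/\varepsilon)\sum_{i\in S}(c_i)_+$ over $\mathcal X$. Since $\bar\eta_i\le1$ on $S$, (R1) fails. Hence (R2) holds with $L<\gamma/\varepsilon$. As in (4), $\bar{\mathbf x}$ lies in $\mathcal C_S$ and minimizes $f_0$ there. Thus $\bar\eta_i=0$ on $S$, and Lemma 2.1(i) applies. □

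## 3 Worst-Case Instances

We now show that the bounds of §2 are attained by actual spurious points.

### 3.1 General soft constraints

We first construct convex functions for which every small subsystem has its own level and its own sharp minimizer.

**Lemma 3.1.** *Let $p\ge0$ and $q\ge1$. There are convex functions $u_1,\dots,u_q:\mathbb R^p\to\mathbb R$ and, for each $S\subseteq[q]$ with $1\le|S|\le p+1$, a point $\mathbf y_S$ and a number $\bar t_S>0$, such that:*

1. *the numbers $\bar t_S$ are distinct;*
2. *$u_i(\mathbf y_S)=\bar t_S$ if and only if $i\in S$;*
3. *$\mathbf 0$ lies in the interior of $\partial\big(\sum_{i\in S}u_i\big)(\mathbf y_S)$.*

*Proof.* If $p=0$, the space is a point, and we take $u_i=i$. Let $p\ge1$. Put $\mathbf a_i=(1,i,\dots,i^{p-1})$ and $\ell_i(\mathbf y)=\mathbf a_i^\top\mathbf y-b_i$, with $\mathbf b$ to be chosen. Any $p$ or fewer of the $\mathbf a_i$ are linearly independent.

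*The points.* If $|S|\le p$, let $\mathbf y_S$ be the minimum-norm solution of $\ell_i(\mathbf y)=0$, $i\in S$, and set $e_S=0$. Then $\mathbf y_S\in\operatorname{span}\{\mathbf a_i:i\in S\}$, and $\|\mathbf y_S\|^2$ is a positive definite quadratic form in $(b_i)_{i\in S}$.

If $|S|=p+1$, there is a relation $\sum_{i\in S}\alpha_i\mathbf a_i=\mathbf 0$, unique up to scaling, and all its coefficients are nonzero. Normalize it so that $\sum_{i\in S}|\alpha_i|=1$ and $e_S:=-\sum_{i\in S}\alpha_ib_i\ge0$. Let $\mathbf y_S$ be the solution of

$$\ell_i(\mathbf y)=\operatorname{sign}(\alpha_i)\,e_S,\qquad i\in S.$$

This system is consistent because $\sum_{i\in S}\alpha_i\big(b_i+\operatorname{sign}(\alpha_i)e_S\big)=0$.

Choose $\mathbf b$ so that:

- the numbers $\|\mathbf y_S\|^2$ with $|S|\le p$ are positive and distinct;
- the numbers $e_S^2$ with $|S|=p+1$ are positive and distinct;
- $|\ell_j(\mathbf y_S)|\ne e_S$ whenever $j\notin S$.

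Almost every $\mathbf b$ qualifies. In the first two conditions, the quadratic form attached to $S$ involves exactly the variables $(b_i)_{i\in S}$, so these forms are nonzero and pairwise different. In the third, $\mathbf y_S$ and $e_S$ do not depend on $b_j$.

*The functions.* Let $R>1$ exceed all ratios $|\alpha_i|/|\alpha_j|$ within the relations above. Let $\psi:[0,\infty)\to\mathbb R$ be the piecewise linear function with $\psi(0)=0$ and initial slope $1$, whose slope is multiplied by $R$ at each positive $e_S$. It is convex and strictly increasing.

Let $\zeta>0$ be smaller than the distance between any two distinct points among the $\mathbf y_S$, and define

$$h(\mathbf y)=\max\Big\{\|\mathbf y\|^2,\ \max_S\big[\|\mathbf y\|^2-\|\mathbf y-\mathbf y_S\|^2+\zeta\|\mathbf y-\mathbf y_S\|\big]\Big\}.$$

Each bracket is an affine function plus $\zeta\|\mathbf y-\mathbf y_S\|$, so $h$ is convex. The choice of $\zeta$ gives $h(\mathbf y_S)=\|\mathbf y_S\|^2$, and hence $\partial h(\mathbf y_S)\supseteq2\mathbf y_S+\zeta\mathbb B$. For small $\delta>0$, set

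$$u_i=\psi(|\ell_i|)+\delta h,\qquad \bar t_S=\psi(e_S)+\delta\|\mathbf y_S\|^2 .$$

Positivity of $\bar t_S$ and properties 1 and 2 follow from the choice of $\mathbf b$.

*Property 3.* If $|S|\le p$, the subdifferential contains

$$\sum_{i\in S}[-1,1]\,\mathbf a_i+\delta|S|\,(2\mathbf y_S+\zeta\mathbb B).$$

For small $\delta$, the first sum contains $-2\delta|S|\mathbf y_S$. The subdifferential therefore contains $\delta|S|\zeta\mathbb B$.

If $|S|=p+1$, let $\sigma$ be the left slope of $\psi$ at $e_S$. The subdifferential contains

$$\sum_{i\in S}[\sigma,R\sigma]\operatorname{sign}(\alpha_i)\,\mathbf a_i+2\delta|S|\,\mathbf y_S .$$

By the choice of $R$, there is $M>0$ with $\sigma<M|\alpha_i|<R\sigma$ for all $i\in S$. Since $\sum_{i\in S}M\alpha_i\mathbf a_i=\mathbf 0$ and these $\mathbf a_i$ span $\mathbb R^p$, the first sum is a neighborhood of $\mathbf 0$. It does not depend on $\delta$, so property 3 holds for small $\delta$. □

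**Theorem 3.2.** *Let $m,n\ge1$, $0\le k\le m$ and $\lambda>0$. For each of the following statements, there is an instance with $\mathcal X$ a box and $f_0$ linear for which it holds.*

*(i) There are $H_n(m,k)$ shifts at each of which, for all small $\varepsilon$, some spurious point discards at most $k$ constraints.*

*(ii) For all small $\varepsilon$, there are $H_{n+1}(m,k)$ disjoint intervals of length $\varepsilon$ such that, at every shift in them, some spurious point discards at most $k$ constraints.*

*Proof.* Let $r=n$ in (i) and $r=n+1$ in (ii). Apply Lemma 3.1 with $p=r-1$ and $q=\min\{m,r+k\}$. By (3), the family

$$\mathcal S=\{S\subseteq[q]:\ \max\{1,q-k\}\le|S|\le r\}$$

has exactly $H_r(m,k)$ members. Take $\boldsymbol\tau=\mathbf 0$ and $f_i\equiv-1$ for $q<i\le m$. These extra constraints are strictly satisfied at all shifts used below. Let $\mathcal X$ be a box large enough to contain the points used below in its interior.

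(i) Write $\mathbf x=(\mathbf y,z)\in\mathbb R^{n-1}\times\mathbb R$. Set $f_0=-z$ and $f_i=u_i(\mathbf y)+z^2$ for $i\le q$. For $S\in\mathcal S$, take

$$s=\bar t_S,\qquad \mathbf x=(\mathbf y_S,z_\varepsilon),\qquad z_\varepsilon=\frac{\varepsilon}{2\lambda|S|}.$$

For small $\varepsilon$, we have $c_i(\mathbf x)=z_\varepsilon^2\in(0,\varepsilon)$ for $i\in S$. By property 2, $c_j(\mathbf x)\notin[0,\varepsilon]$ for $j\notin S$. Thus, near $\mathbf x$,

$$F_\varepsilon=-z+\rho|S|z^2+\rho\sum_{i\in S}u_i(\mathbf y)+\text{const},\qquad \Phi=-z+\text{const}.$$

By property 3, $\mathbf x$ is a local minimizer of $F_\varepsilon$. It is not a local minimizer of $\Phi$, and it discards at most $q-|S|\le k$ constraints. The shifts $\bar t_S$ are distinct by property 1.

(ii) Set $f_0(\mathbf x)=x_1$ and $f_i=u_i$ for $i\le q$. For small $\varepsilon$, the intervals $(\bar t_S-\varepsilon,\bar t_S)$, $S\in\mathcal S$, are disjoint, and $|u_j(\mathbf y_S)-\bar t_S|>\varepsilon$ for all $j\in[q]\setminus S$. Let $s$ lie in the interval of $S$. Then $c_i(\mathbf y_S)\in(0,\varepsilon)$ for $i\in S$, and $c_j(\mathbf y_S)\notin[0,\varepsilon]$ for $j\notin S$. Near $\mathbf y_S$,

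$$F_\varepsilon=x_1+\rho\sum_{i\in S}u_i+\text{const},\qquad\Phi=x_1+\text{const}.$$

By property 3, $\mathbf y_S$ is a local minimizer of $F_\varepsilon$ once $\rho$ is large. It is therefore spurious, and it discards at most $q-|S|\le k$ constraints. □

*Remark 3.1.* The uniform length bound $(1+\Delta/\lambda)\varepsilon$ in Theorem 2.6(ii) is also attained. Given $\lambda$ and $\varepsilon$, take $m=n=1$, $\mathcal X=[0,a]$ with $a>0$, $f_0(x)=-\rho x$, $f_1(x)=x$ and $\tau_1=0$. Every $x\in[0,a)$ with $0<x-s<\varepsilon$ is spurious. Such a point exists for each $s\in(-\varepsilon,a)$, and this interval has length $\varepsilon+a=(1+\Delta/\lambda)\varepsilon$.

### 3.2 Two-tailed constraints on a deformed box

The exponential number of failures does not depend on complicated soft constraints. Let $m=n$ and $f_i(\mathbf x)=|x_i|$. For $\theta\in(0,1)$, put

$$w_j=\frac{\theta\,2^{-j}}m,\qquad A(\mathbf x)=\sum_{j=1}^mw_j(1-x_j),\qquad \mathcal X_\theta=\{\mathbf x: A(\mathbf x)\le x_i\le1\ \ \forall i\in[m]\}.$$

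This polytope is defined by $2m$ inequalities, and $[\theta/m,1]^m\subseteq\mathcal X_\theta\subseteq[0,1]^m$. In this subsection, write $w(S)=\sum_{j\in S}w_j$ and $\bar t_S=w(S)/(1+w(S))$. These $2^m$ numbers are distinct and lie in $[0,1/2)$.

**Proposition 3.3.** *Consider the two-tailed problem on $\mathcal X_\theta$.*

*(i) Let $f_0(\mathbf x)=-\sum_jx_j$, so that $\kappa=1$. Let $\varepsilon\le1/2$ and $\lambda>\varepsilon\kappa$, and let all thresholds equal $s$. There is a spurious point whenever $s\in(\bar t_S-\varepsilon,\bar t_S)$ for some nonempty $S$. If moreover $\varepsilon\ge\theta2^{-m}/m$, there is one for every $s\in[0,\theta/(3m)]$.*

*(ii) Let $f_0(\mathbf x)=\frac12\sum_j(x_j-2)^2$, fix $\lambda>0$, and let $\boldsymbol\tau$ be uniform on $[0,1]^m$. As $\varepsilon\downarrow0$, a spurious point exists with probability at least $\big(m2^{m-1}(1-\theta)^{m-1}-o(1)\big)\varepsilon$.*

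*Proof.* (i) Let $\mathbf x^S$ have coordinates $\bar t_S$ on $S$ and $1$ elsewhere. Then $A(\mathbf x^S)=\bar t_S$, so $\mathbf x^S\in\mathcal X_\theta$.

For any $\mathbf x\in\mathcal X_\theta$, put $y_j=x_j-A(\mathbf x)\ge0$. The inequality $A(\mathbf x)\ge\sum_{j\in S}w_j(1-A(\mathbf x)-y_j)$ gives $A(\mathbf x)\ge\bar t_S-\sum_{j\in S}w_jy_j$. Hence

$$\sum_{j\in S}x_j\ \ge\ |S|\,\bar t_S+\sum_{j\in S}(1-|S|w_j)\,y_j\ \ge\ |S|\,\bar t_S .\tag{9}$$

Let $s\in(\bar t_S-\varepsilon,\bar t_S)$. The residuals at $\mathbf x^S$ lie in $(0,\varepsilon)$ on $S$ and exceed $1/2\ge\varepsilon$ elsewhere. Near $\mathbf x^S$ in $\mathcal X_\theta$, we therefore have

$$F_\varepsilon=(\rho-1)\sum_{j\in S}x_j-\sum_{j\notin S}x_j+\text{const}.$$

Since $\rho>1$, inequality (9) shows that $\mathbf x^S$ is a local minimizer of $F_\varepsilon$. It violates all soft constraints, and moving toward $\mathbf 1$ decreases $f_0$. Thus it is spurious.

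The numbers $w(S)$ form an arithmetic progression that starts at $0$ and has step $\theta2^{-m}/m$. Consecutive values $\bar t_S$ therefore differ by less than this step. Also, $\bar t_{[m]}\ge w_1/(1+w_1)>\theta/(3m)$. This proves the last assertion of (i).

(ii) Fix $i$, and fix $\tau_j\in(\theta,1)$ for $j\ne i$. For $B\subseteq[m]\setminus\{i\}$, define $\bar{\mathbf x}$ by $\bar x_j=\tau_j$ for $j\in B$, by $\bar x_j=1$ for $j\notin B\cup\{i\}$, and by

$$\bar x_i=a_B:=\frac{w_i+\sum_{j\in B}w_j(1-\tau_j)}{1+w_i}\in(0,\theta).$$

Then $A(\bar{\mathbf x})=\bar x_i$ and $\bar{\mathbf x}\in\mathcal X_\theta$. Take $\varepsilon$ so small that $\rho\ge4$ and $\varepsilon<1-\tau_j$ for all $j\ne i$. If $\tau_i\in(a_B-\varepsilon,a_B)$, then near $\bar{\mathbf x}$,

$$F_\varepsilon=f_0+\rho x_i+\rho\sum_{j\in B}(x_j-\tau_j)_++\text{const}.$$

We verify the optimality conditions for this convex function. Give the active constraint $A(\mathbf x)\le x_i$ the multiplier $\nu=(\rho+a_B-2)/(1+w_i)\in(0,\rho)$.

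- In coordinate $i$, the derivative of the Lagrangian is $a_B-2+\rho-\nu(1+w_i)=0$.
- For $j\in B$, its subdifferential is $\tau_j-2-\nu w_j+[0,\rho]$. This contains $0$, because $0<2-\tau_j+\nu w_j\le2+\rho/2\le\rho$.
- In every other coordinate, its derivative is $-1-\nu w_j<0$, and the bound $x_j\le1$ is active.

Hence $\bar{\mathbf x}$ is d-stationary. A small increase of $x_i$ preserves feasibility and the set of violated constraints, and it decreases $f_0$. So $\bar{\mathbf x}$ is spurious.

For almost every $(\tau_j)_{j\neq i}$, the $2^{m-1}$ numbers $a_B$ are distinct. For small $\varepsilon$, the intervals $(a_B-\varepsilon,a_B)$ then lie in $(0,\theta)$ and have total length $2^{m-1}\varepsilon$. The events obtained for different $i$ are disjoint, since each requires $\tau_i<\theta<\tau_j$ for all $j\ne i$. Integrating over $(\tau_j)_{j\ne i}\in(\theta,1)^{m-1}$, applying Fatou's lemma and summing over $i$ proves the claim. □

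Since $\theta$ can be arbitrarily small, part (ii) shows that the constant $m2^{m-1}$ in Theorem 2.9 cannot be reduced when $n=m$.

## 4 Conclusions

Recovery of local minimizers from d-stationary solutions extends from two-tailed problems on boxes to all convex instances of the CMP on compact convex sets, apart from exceptional thresholds. Consider a common shift of the thresholds and points that discard at most $k$ constraints. The largest possible number of shifts at which recovery fails for arbitrarily small $\varepsilon$ is exactly $H_n(m,k)$. For fixed data and $\varepsilon\downarrow0$, the failing shifts have total length at most $(H_{n+1}(m,k)+o(1))\varepsilon$, and this constant is attained. These counts are worst-case values and can be exponential in $m$. Corollary 2.8 and Proposition 3.3 show that their absence on a box can be destroyed by an arbitrarily small deformation of the hard constraints.

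## References

[1] M. Ahn, H. Gangammanavar, and D. Troxell. Tractable continuous approximations for constraint selection via cardinality minimization. *INFORMS Journal on Optimization*, doi:10.1287/ijoo.2024.0038. Statement numbers refer to the version of August 25, 2023.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.

[3] W. Bian and X. Chen. A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty. *SIAM Journal on Numerical Analysis*, 58(1):858–883, 2020.

[4] W. Bian, H. Tao, and F. Wu. A safeguarded accelerated proximal ADMM algorithm for solving structured cardinality penalized optimization problems. arXiv:2610.14559, 2026.

[5] J. Bolte, A. Hochart, and E. Pauwels. Qualification conditions in semialgebraic programming. *SIAM Journal on Optimization*, 28(2):1867–1891, 2018.

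[6] Y. Cui, J. Liu, and J.S. Pang. The minimization of piecewise functions: pseudo stationarity. *Journal of Convex Analysis*, 30(3):793–834, 2023.

[7] P. Frankl. An extremal problem for two families of sets. *European Journal of Combinatorics*, 3(2):125–127, 1982.

[8] S. Han, Y. Cui, and J.S. Pang. Analysis of a class of minimization problems lacking lower semicontinuity. *Mathematics of Operations Research*, doi:10.1287/moor.2023.0295.

[9] G. Kalai. Intersection patterns of convex sets. *Israel Journal of Mathematics*, 48:161–174, 1984.

[10] H.A. Le Thi, T. Pham Dinh, H.M. Le, and X.T. Vo. DC approximation approaches for sparse optimization. *European Journal of Operational Research*, 244(1):26–46, 2015.

[11] Q. Li and N. Zhang. Capped $\ell_p$ approximations for the composite $\ell_0$ regularization problem. arXiv:1707.07787, 2017.

[12] W. Li, W. Bian, and K.-C. Toh. Difference-of-convex algorithms for a class of sparse group $\ell_0$ regularized optimization problems. *SIAM Journal on Optimization*, 32(3):1614–1641, 2022.

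[13] J. Matoušek. On geometric optimization with few violated constraints. *Discrete & Computational Geometry*, 14:365–384, 1995.

[14] D.J. Newman and H.S. Shapiro. Some theorems on Čebyšev approximation. *Duke Mathematical Journal*, 30:673–681, 1963.

[15] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] J.E. Spingarn and R.T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4(4):425–430, 1979.

[17] S. Yagishita and J. Gotoh. Exact penalization at d-stationary points of cardinality- or rank-constrained problem. arXiv:2209.02315, 2022.

[18] W.I. Zangwill. Non-linear programming via penalty functions. *Management Science*, 13(5):344–358, 1967.

[19] T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research*, 11:1081–1107, 2010.
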